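# Online Federated Learning with Linear Losses: Three Clients Are Harder Than Two on High-Dimensional $\ell_p$ Balls, $1<p<2$

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, clients that synchronize every $\tau$ steps can guarantee collective regret $O(\sqrt{\tau T})$ over $T$ steps. We determine how far this rate can be improved for linear losses on the unit ball of $\ell_p$, in the worst case over the dimension and up to constants depending on $p$. (i) With at least three clients and $p\in(1,\infty)\setminus\{2\}$, the minimax regret is $\Theta(\sqrt T+\tau^{1/p}T^{1-1/p})$. The second term approaches $\sqrt{\tau T}$ as $p\to2$. (ii) At $p=2$, the minimax regret drops to $\Theta(\sqrt T+\tau)$. With exactly two clients, it is $\Theta(\sqrt T+\tau)$ for every $p\in(1,2]$. We also treat $\ell_2$-sums of an arbitrary finite-dimensional normed space, with at least three clients and predictions allowed in twice the unit ball. There, the best coefficient of $\tau$ in an additive bound is, up to absolute constants, the squared Banach–Mazur distance to Euclidean space. The lower bounds use three random gradients whose sum is nearly unpredictable from any one of them.**

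## I. Introduction

Online federated learning (FL) asks a group of clients to predict well on the union of their data streams while contacting a server only occasionally. Mitra, Hassani and Pappas [1] formulated this problem for an arbitrary norm. Their algorithm `FedOMD` has collective regret $O(\sqrt{\tau T})$ for convex Lipschitz losses, where $T$ is the horizon and $\tau$ is the communication gap. They interpret $\tau$ as a feedback delay, and for a single learner with delay $\tau$ this rate is optimal even for linear losses [2], [3].

A federated client, however, sees its own gradients immediately, and collective regret is averaged over the clients. A client that exploits its fresh information can therefore compensate for one that lacks it. This raises the question of how much the clients can achieve on average without communicating. We answer it for linear losses on $\ell_p$ balls, apart from the case of two clients with $p>2$.

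**Contributions:** We prove three results. First, for at least three clients and $p\in(1,\infty)\setminus\{2\}$, the minimax regret in high dimension is $\Theta(\sqrt T+\tau^{1/p}T^{1-1/p})$. The lower bound covers randomized algorithms with unlimited messages, and uses an explicit instance of dimension polynomial in $T/\tau$. Second, the rate is $\Theta(\sqrt T+\tau)$ if $p=2$, or if there are two clients and $1<p<2$. Thus the exponents jump at the Euclidean norm, and a third client can make the problem polynomially harder. Finally, we explain the Euclidean exception. For $\ell_2$-sums of a normed space, with at least three clients predicting in twice the unit ball, the additive cost of the gap is governed by the Banach–Mazur distance to Euclidean space.

## II. Setting and Problem Formulation

There are $m\ge2$ clients, and $\mathcal X$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$. At step $t$, client $i$ predicts $x_{i,t}\in\mathcal X$. It then observes a vector $a_{i,t}$ with $\|a_{i,t}\|_*\le1$, which defines its loss $l_{i,t}(x)=-\langle a_{i,t},x\rangle$. Let $l_t=\frac1m\sum_i l_{i,t}$, and let bars denote averages over clients. The collective regret of [1] is

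$$R_T=\frac1m\sum_{t,i}l_t(x_{i,t})-\min_{u\in\mathcal X}\sum_tl_t(u)=\Big\|\sum_t\bar a_t\Big\|_*-\sum_t\langle\bar a_t,\bar x_t\rangle. \tag{1}$$

We call $\langle\bar a_t,\bar x_t\rangle$ the *gain* at step $t$. Some statements allow predictions in a larger ball $\Lambda\mathcal X$. The comparator always lies in $\mathcal X$.

**Communication constraints:** Time is divided into blocks of $\tau\le T$ steps, the last of which may be shorter. In a *federated algorithm*, $x_{i,t}$ is a function of a shared random seed, all vectors from earlier blocks, and the earlier vectors of client $i$ in the current block. Our lower bounds hold for all such algorithms against loss sequences fixed in advance. Our upper bounds are deterministic, and each client sends and receives one vector per block.

**Connections to related settings:** Patel et al. [4] charge each client only for its own losses, and show that communication is then unnecessary in the worst case under gradient feedback. The decentralized lower bounds of Wan et al. [5] concern an individual agent, so they do not bound the average (1). The closest upper bound is due to Sahu, Jawanpuria and Sharma [6]. They study the client-averaged regret for smooth Euclidean losses, assuming that the iterates never need projection, and their $\tau$-dependent terms are proportional to the smoothness constant. We use the same underlying fact, that averaging commutes with linear updates, but we enforce the constraint and go beyond the Euclidean norm.

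**Problem:** Fix $1<p<\infty$ and let $q=p/(p-1)$. For the unit ball of $\ell_p^n$, we seek the order of

$$\mathcal R_p(T,\tau,m)=\sup_n\ \inf_{\text{algorithms}}\ \sup_{(a_{i,t})}\ \mathbb E[R_T].$$

For $p\le2$, the benchmark $O_p(\sqrt{\tau T})$ holds in every dimension. It is attained by one step of the $p$-norm algorithm [7] per block, without the condition on the Bregman divergence required in [1].

## III. Federated Prediction with Local Corrections

This section describes our algorithm for $1<p\le2$. Within a block, let $A_{i,t}$ be the sum of the vectors that client $i$ has seen before step $t$. Let $A$ be the sum of $\bar a_t$ over the whole block. Suppose each client adds $QA_{i,t}$ to a common prediction, where $Q$ is symmetric. The extra gain over the block is

$$\sum_t\langle Q\bar A_t,\bar a_t\rangle=\frac12\langle QA,A\rangle-\frac12\sum_t\langle Q\bar a_t,\bar a_t\rangle. \tag{2}$$

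The clients thus earn a quadratic form in $A$, although none of them knows $A$. This pays for the second-order growth of the norm in (1). When $p<2$, a remainder of order $q$ is left over.

Two clients can also pay for this remainder. For $q>2$, a scalar sequence $h=(h_1,\dots,h_\ell)$ with $\ell\le\tau$, and a threshold $\theta>0$, define

$$y_1^\theta=0,\qquad y_{t+1}^\theta=\operatorname{sgn}(y_t^\theta+h_t)\,\big(|y_t^\theta+h_t|-\theta\big)_+,$$

$$F_t(h)=(q-2)(4\tau)^{q-2}\int_0^\infty y_t^\theta\,\theta^{q-3}\,d\theta. \tag{3}$$

The value $F_t(h)$ depends only on $h_1,\dots,h_{t-1}$. We apply this filter to vectors coordinatewise. The recursion is the truncated-gradient update of [8], and its use here is in the spirit of the monotone circuits of [9].

Write $u^{\langle\kappa\rangle}=\operatorname{sgn}(u)|u|^\kappa$, coordinatewise. Add a coordinate, numbered $0$, in which every $a_{i,t}$ is zero. Set $K=q4^q$.

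**Algorithm 1** (parameter $\Delta\ge408K\tau$)

Initialize $Z=(\Delta,0,\dots,0)$. In each block:

1. Every client computes $\nu=\|Z\|_q$, $z=Z/\nu$, $x=z^{\langle q-1\rangle}$, $\gamma=(\Delta/\nu)^p$, and
$$P=I-zx^\top,\qquad H=\operatorname{diag}(|z_j|^{q-2}),\qquad Q=\frac{16\gamma}{\nu}xx^\top+\frac{2K}{\nu}P^\top HP,$$
with $H=I$ if $q=2$.
2. At step $t$, client $i$ forms $\hat x_{i,t}=(1-\gamma)x+QA_{i,t}$.
3. If $m=2$ and $p<2$, it adds $8K\nu^{1-q}P^\top F_t(h_i)$ to $\hat x_{i,t}$. Here $h_{i,t}=Pa_{i,t}$, and time is counted within the block.
4. It predicts $\hat x_{i,t}$ with coordinate $0$ deleted.
5. At the end of the block, the server averages the clients' block sums and broadcasts $Z\leftarrow Z+A$.

## IV. Minimax Regret on $\ell_p$ Balls

Our first result covers three or more clients.

**Theorem 1.** *Let $p\in(1,\infty)\setminus\{2\}$, $m\ge3$, and $1\le\tau\le T$. For linear losses,*

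$$\mathcal R_p(T,\tau,m)=\Theta_p\big(\sqrt T+\tau^{1/p}T^{1/q}\big).$$

*For every $\Lambda\ge1$, the lower bound holds with the same constant for predictions in $\Lambda\mathcal X$, in dimension $(2\Lambda T/\tau)^{O_p(1)}$.*

Both $p\ne2$ and $m\ge3$ are needed.

**Theorem 2.** *Suppose that $p=2$ and $m\ge2$, or that $1<p<2$ and $m=2$. For linear losses and $1\le\tau\le T$,*

$$\mathcal R_p(T,\tau,m)=\Theta_p\big(\sqrt T+\tau\big).$$

For $p$ in a range below $2$, Theorem 1 also settles the smooth convex problem.

**Corollary 1.** *Let $3/2\le p<2$ and $m\ge3$. Allow all convex losses whose gradients have $\ell_q$ norm at most $1$ and are $1$-Lipschitz from $\ell_p$ to $\ell_q$. With the gradient feedback of [1], the minimax collective regret on the $\ell_p$ ball, in the worst case over the dimension, is $\Theta_p(\sqrt T+\tau^{1/p}T^{1/q})$.*

All proofs appear in Section VI.

**Discussion:** Consider the number of communication rounds needed to retain $O(\sqrt T)$ regret for linear losses. For $1<p<2$, it is $\Theta_p(\sqrt T)$ with two clients and $\Theta_p(T^{p/2})$ with three. The latter exponent tends to $1$ as $p\uparrow2$, and falls back to $1/2$ at $p=2$. This jump concerns the exponents only, since our lower-bound constant degenerates as $p\to2$.

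The shape of $\mathcal X$ also matters. On the cube $[-r^{-1/2},r^{-1/2}]^r$ with the Euclidean norm and $r=\lfloor T/\tau\rfloor$, the one-block instance in the proof of Theorem 2 can be repeated on each coordinate. This gives regret $\Omega(\sqrt{\tau T})$, so the bound of [1] cannot be improved for all convex sets at once. That elementary example works because the informed clients are stopped by the boundary. The obstruction in Theorem 1 is a lack of information, and it survives any bounded enlargement of the prediction set.

## V. The Cost of Communication in a General Norm

Let $V$ be a finite-dimensional normed space. Its Banach–Mazur distance $d$ to Euclidean space is the least number such that $\|x\|_2\le\|x\|\le d\|x\|_2$ in suitable linear coordinates. We write $\ell_p^N(V)$ for $V^N$ with the norm $(\sum_j\|x_j\|^p)^{1/p}$. Its dual is $\ell_q^N(V^*)$.

**Theorem 3.** *Let $\mathcal X$ be the unit ball of $\ell_2^N(V)$, let the losses be linear, and allow predictions in $2\mathcal X$.*

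*(i) For all $N,m,\tau,T$, some federated algorithm guarantees $R_T\le d\sqrt T+d^2\tau/2$.*

*(ii) There are $N$ and $r_0$, depending only on $V$, with the following property. If $m\ge3$ and $T\ge r_0\tau$, every federated algorithm has $\mathbb E[R_T]\ge d^2\tau/60$ on some loss sequence.*

**Discussion:** Suppose a bound $C_1\sqrt T+C_2\tau$ holds for three clients and all $N,\tau,T$. Taking $T=r_0\tau$ and $\tau\to\infty$ gives $C_2\ge d^2/60$, however large $C_1$ is. In this model, a family of norms closed under $\ell_2$-sums therefore admits a uniform additive bound exactly when it is uniformly isomorphic to Euclidean spaces.

## VI. Analysis

We prove the lower bounds first. A *triple* is a bounded random element $\xi=(\xi_1,\xi_2,\xi_3)$ of $(V^*)^3$, not identically zero, whose law is invariant under cyclic shifts. Put

$$s=\xi_1+\xi_2+\xi_3,\qquad\chi=\mathbb E[s\mid\xi_1],\qquad\sigma=\frac{\|s\|_{L_q}}{\|\xi_1\|_{L_q}},\qquad\delta=\frac{\|\chi\|_{L_q}}{\|\xi_1\|_{L_q}},$$

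where $\|s\|_{L_q}=(\mathbb E\|s\|_*^q)^{1/q}$. Thus $\sigma$ measures the sum, and $\delta$ measures the part of it that one client can predict.

**Lemma 1.** *Suppose a triple has finite support and all its probabilities are multiples of $1/M$. Let $m\ge3$, $r\tau\le T$, and $\Lambda\delta r\le\sigma r^{1/q}$. On the unit ball $\mathcal X$ of $\ell_p^{Mr}(V)$, every federated algorithm predicting in $\Lambda\mathcal X$ has, on some loss sequence,*

$$\mathbb E[R_T]\ge\frac\tau5\big(\sigma r^{1/q}-\Lambda\delta r\big).$$

*Proof.* Write a list of $M$ values of $\xi$ with the prescribed frequencies, and order it uniformly at random. Its three components form vectors in $\ell_q^M(V^*)$. Divide them by $M^{1/q}\|\xi_1\|_{L_q}$ to obtain $b_1,b_2,b_3$, and let $b=b_1+b_2+b_3$. Conditionally on $b_c$, the list entries sharing a value of the $c$-th component are uniformly ordered among the positions showing that value. Hence, surely,

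$$\|b_c\|_*=1,\qquad\|b\|_*=\sigma,\qquad\big\|\mathbb E[b\mid b_c]\big\|_*=\delta.$$

By Jensen's inequality, $\|\mathbb E b\|_*\le\delta$ as well.

Form three groups of $\lfloor m/3\rfloor$ clients, and let $f=\lfloor m/3\rfloor/m\ge1/5$. In block $k\le r$, draw an independent copy of $(b_1,b_2,b_3)$ and place it on the $k$-th set of $M$ coordinates. Give $b_c$ to group $c$ at every step of that block. All other vectors are zero.

The first term on the right of (1) equals $f\tau\sigma r^{1/q}$. A client's prediction in block $k$ depends on the current copy only through its own $b_c$, if it has one. Therefore $\mathbb E\langle b,x_{i,t}\rangle\le\Lambda\delta$, and the total expected gain is at most $f\tau r\Lambda\delta$. The claim holds on average over the random sequence, and hence for some fixed sequence. □

We build triples from finite lists of points $\xi^l\in(V^*)^3$ with weights $w_l>0$ and sums $s^l$. Draw $l$ with probability $w_l/W$, where $W=\sum_lw_l$. Then apply a uniform cyclic shift and a uniform common sign. Let $[v]$ denote the function $\mathbf 1_{\{v\}}-\mathbf 1_{\{-v\}}$. The resulting triple satisfies

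$$6W\,\mathbb E\big[s\,\mathbf 1\{\xi_1=v\}\big]=\rho(v),\qquad\rho=\sum_lw_ls^l\big([\xi_1^l]+[\xi_2^l]+[\xi_3^l]\big). \tag{4}$$

The next construction makes $\rho$ telescope. Its geometric weights are inspired by the two-envelope paradox [10]: a client cannot tell whether it holds the large entry or one of the small ones.

**Lemma 2.** *Let $V=\mathbb R$ and $p\in(1,\infty)\setminus\{2\}$. There are $c_p,C_p>0$ and $\vartheta_p\in(0,1)$ such that, for every integer $J\ge1$, some triple as in Lemma 1 has $M\le C_p^J$, $\sigma\ge c_p$, and $\delta\le C_p\vartheta_p^J$.*

*Proof.* Choose a rational $\lambda$ strictly between $2$ and $2^{p-1}$. This is where $p\ne2$ is used. Note that $\lambda>1$. List the points

$$\lambda^k(\lambda,-1,-1)\quad\text{with weights }(2\lambda)^{-k},\qquad0\le k<J.$$

Their contribution to $\rho$ is

$$(\lambda-2)\sum_{k<J}2^{-k}\big([\lambda^{k+1}]-2[\lambda^k]\big)=2(\lambda-2)\big(2^{-J}[\lambda^J]-[1]\big).$$

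Let $k^*=J$ if $p<2$, and $k^*=0$ if $p>2$. Add the point $(\lambda^{k^*},0,0)$ with weight $2|\lambda-2|(2\lambda)^{-k^*}$. In either case, this cancels the term $[\lambda^{k^*}]$. So $\chi=0$ unless $|\xi_1|=\lambda^{J-k^*}$. That event requires drawing $k=0$ when $p<2$, and $k=J-1$ when $p>2$.

Put $\mu=\lambda^{q-1}/2$, so that $(2\lambda)^{-k}\lambda^{kq}=\mu^k$. Since $(p-1)(q-1)=1$, we have $\mu>1$ for $p<2$ and $\mu<1$ for $p>2$. The geometric sequence $(\mu^k)_{k=0}^J$ is thus largest at $k^*$, and

$$W\,\mathbb E|\xi_1|^q=O_p(\mu^{k^*}),\qquad W\,\mathbb E|s|^q\ge2|\lambda-2|\mu^{k^*},\qquad W\,\mathbb E|\chi|^q=O_p(\mu^{J-k^*}).$$

Also $\|\xi_1\|_{L_q}\ge\|s\|_{L_q}/3$. The bounds on $\sigma$ and $\delta$ follow, with $\vartheta_p=\min\{\mu,1/\mu\}^{1/q}$.

Finally, write $\lambda=u/v$ with positive integers $u,v$. All weights become integers after multiplication by $v(2u)^J$. We can therefore take $M=6Wv(2u)^J$, and $W=O_p(1)$. □

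*Proof.* (**Theorem 1, lower bound**) Take $r=\lfloor T/\tau\rfloor$, and choose $J=O_p(\log(2\Lambda r))$ so that $\Lambda\delta r\le c_p/2$. Lemmas 1 and 2 give regret at least $c_p\tau r^{1/q}/10$, in dimension $Mr\le(2\Lambda r)^{O_p(1)}$.

For the other term, give all clients the vector $\varepsilon_te_1$, where the $\varepsilon_t$ are independent uniform signs. The expected gain is zero, and $\mathbb E|\sum_t\varepsilon_t|\ge\sqrt{T/2}$ by Khintchine's inequality. The larger of the two bounds proves the claim. □

For general norms, we use the criterion of Lindenstrauss and Pełczyński [11]; see also [12, Ch. 2]. A finite-dimensional normed space has distance at most $C$ from Euclidean space if and only if $\sum_l\|y_l\|^2\le C^2\sum_l\|u_l\|^2$ for all finite families with $\sum_ly_ly_l^\top\preceq\sum_lu_lu_l^\top$.

**Lemma 3.** *Let $q=2$, and let $V$ have distance $d$ from Euclidean space. Some finitely supported triple with rational probabilities has $0<\sigma<1/8$ and $\delta<\sigma^2/d^2$.*

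*Proof.* The dual $V^*$ also has distance $d$. So the criterion gives families in $V^*$ with $\sum y_ly_l^\top\preceq\sum u_lu_l^\top$ and $\sum\|y_l\|_*^2>\frac{d^2}2\sum\|u_l\|_*^2$.

Append small multiples of the basis vectors to the $u_l$, which makes the matrix inequality strict. Perturb and rescale so that all vectors are nonzero and integral. The difference of the two matrices is now integral and positive definite. By its $LDL^\top$ factorization, it is a positive combination of matrices $yy^\top$ with $y$ integral. Appending these vectors to the $y_l$, we obtain weights $\alpha_l>0$ with

$$\sum_l\alpha_ly_ly_l^\top=\sum_lu_lu_l^\top,\qquad\sum_l\alpha_l\|y_l\|_*^2>\frac{d^2\zeta^2}2,\qquad\zeta^2:=\sum_l\|u_l\|_*^2. \tag{5}$$

Consider the span of the functions $[v]+[v']+[v'']$, where $v,v',v''$ are integral and sum to zero. Modulo this span, $v\mapsto[v]$ is additive on integral vectors, so $[v]\equiv\sum_jv_j[e_j]$. The matrix identity in (5) therefore gives a finite representation

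$$\sum_lu_l[u_l]-\sum_l\alpha_ly_l[y_l]=\sum_hg_h\big([v_h]+[v_h']+[v_h'']\big), \tag{6}$$

with $g_h\in V^*$ and integral vectors satisfying $v_h+v_h'+v_h''=0$.

For $0<\beta<1/8$ and small $\epsilon>0$, use the following list:

- (a) $(u_l,-u_l,0)$ with weight $1$;
- (b) $(y_l,0,0)$ with weight $\epsilon\alpha_l$;
- (c) $(y_l,-y_l,0)$ with weight $\beta$;
- (d) $(v_h,v_h',v_h'')+\frac{\epsilon}{3\beta}(g_h,g_h,g_h)$ with weight $\beta$.

After the random shift and sign, add the noise $(\omega_1-\omega_2,\omega_2-\omega_3,\omega_3-\omega_1)$, where the $\omega_c$ are independent and uniform on $[-\beta,\beta]^{\dim V}$. This preserves the sum and the cyclic invariance. Each component of the noise has a continuous, compactly supported density $\varphi$.

Fix $\beta$ and let $\epsilon\to0$. Call a choice of list entry, shift and sign an *outcome*, and give it the weight of its entry. Before the noise is added, the first component of an outcome $o$ is an integral *label* plus an offset $e_o$. The offset is $O(\epsilon)$ for type (d) and zero otherwise. For small $\epsilon$, rounding $\xi_1$ recovers the label. Hence, at $\xi_1=v+\omega$, the vector $\chi$ is the average of the sums of the outcomes with label $v$, weighted by $w_o\varphi(\omega-e_o)$.

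The sums are zero for types (a) and (c), and $O(\epsilon)$ for type (d). In this average, each outcome of type (b) has $O(\epsilon)$ times the weight of a type (c) outcome with the same label. So $\chi/\epsilon$ is uniformly bounded. Wherever $\varphi(\omega)>0$, identity (6) gives

$$\chi/\epsilon\to\rho_0(v)/\pi(v),\qquad\rho_0=\sum_lu_l[u_l],$$

where $\pi(v)$ is the total weight of the outcomes of types (a), (c) and (d) with label $v$.

Let $n_v$ count the indices $l$ with $u_l=\pm v$. Then $\rho_0(v)=n_vv$ and $\pi(v)\ge2n_v$. By dominated convergence,

$$\frac{W\,\mathbb E\|\chi\|_*^2}{\epsilon^2}\to\frac16\sum_v\frac{\|\rho_0(v)\|_*^2}{\pi(v)}\le\frac1{12}\sum_vn_v\|v\|_*^2=\frac{\zeta^2}6.$$

Moreover, $W\,\mathbb E\|s\|_*^2=\epsilon\sum_l\alpha_l\|y_l\|_*^2+O(\epsilon^2)$. Letting $\epsilon\to0$ and then $\beta\to0$, we also have $W\,\mathbb E\|\xi_1\|_*^2\to2\zeta^2/3$. In this order of limits, $\sigma\to0$, and (5) gives

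$$\limsup\frac\delta{\sigma^2}\le\frac{\sqrt{(\zeta^2/6)(2\zeta^2/3)}}{d^2\zeta^2/2}=\frac2{3d^2}.$$

The required strict inequalities thus hold for some $\beta$ and $\epsilon$.

To finish, round each component to a fine grid. This changes $\|\xi_1\|_{L_2}$ and $\|s\|_{L_2}$ arbitrarily little. By the conditional Jensen inequality, it increases $\|\chi\|_{L_2}$ arbitrarily little. Then approximate the finitely many positive probabilities by rationals that are constant on cyclic orbits. The strict inequalities persist. □

*Proof.* (**Theorem 3**) For (ii), take the triple from Lemma 3. Since $\sigma<1/8\le d^2/8$, some integer $r_0$ satisfies $d^2/8\le\sigma\sqrt{r_0}\le d^2/4$. Apply Lemma 1 with $p=2$, $\Lambda=2$, and $N=Mr_0$:

$$\mathbb E[R_T]\ge\frac\tau5\Big(\sigma\sqrt{r_0}-\frac{2\sigma^2r_0}{d^2}\Big)\ge\frac\tau5\cdot\frac{3d^2}{32}\ge\frac{d^2\tau}{60}.$$

For (i), choose coordinates on $\ell_2^N(V)$ with $\|x\|_2\le\|x\|\le d\|x\|_2$. Then $\|a_{i,t}\|_2\le d$. Set $1/\eta=d\sqrt T+d^2\tau$ and

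$$\Phi(S)=\max_{u\in\mathcal X}\Big\{\langle u,S\rangle-\frac{\|u\|_2^2}{2\eta}\Big\}.$$

The gradient of $\Phi$ lies in $\mathcal X$ and is $\eta$-Lipschitz in the Euclidean norm. Also, $\Phi(0)=0$ and $\Phi(S)\ge\|S\|_*-1/(2\eta)$.

Let $S$ be the sum of $\bar a_t$ over the completed blocks. Client $i$ predicts $\nabla\Phi(S)+\eta A_{i,t}$, which has norm at most $1+\eta d^2\tau\le2$. By (2), the gain over a block of length $\ell$ is at least $\Phi(S+A)-\Phi(S)-\eta d^2\ell/2$. Summing over blocks gives $R_T\le1/(2\eta)+\eta d^2T/2\le d\sqrt T+d^2\tau/2$. □

We now turn to Algorithm 1, beginning with the filter (3).

**Lemma 4.** *Let $q>2$, and let $h,h'$ be real sequences of length $\ell\le\tau$. Then*

$$|F_t(h)|\le(4\tau)^{q-2}\sum_{j<t}|h_j|^{q-1}, \tag{7}$$

$$\sum_t\big(F_t(h)+F_t(h')\big)(h_t+h_t')\ge\frac18\Big|\sum_t(h_t+h_t')\Big|^q-\frac32(8\tau)^{q-2}\sum_t\big(|h_t|+|h_t'|\big)^q. \tag{8}$$

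*Proof.* By induction, $|y_t^\theta|\le\sum_{j<t}(|h_j|-\theta)_+$. Integrating over $\theta$ gives (7).

For (8), fix $\theta$ and let $y_t,y_t'$ be the two filter states. Put

$$u_t=y_t+y_t',\qquad e_t=h_t+h_t',\qquad k_t=|h_t|+|h_t'|,\qquad\Sigma_\theta=\sum_tk_t^2\,\mathbf 1\{k_t>\theta/2\}.$$

Soft thresholding is odd and $1$-Lipschitz, so $|u_{t+1}|\le|u_t+e_t|$. This is the step that needs exactly two clients. It follows that

$$2u_te_t\ge u_{t+1}^2-u_t^2-e_t^2. \tag{9}$$

Call $t$ *active* if any of $y_t,y_{t+1},y_t',y_{t+1}'$ is nonzero. At all other steps, (9) holds without the term $e_t^2$.

To count the active steps, let $\mathcal A=\{t:y_{t+1}\ne0\}$. The increment $|y_{t+1}|-|y_t|$ is at most $|h_t|-\theta$ on $\mathcal A$, and at most $0$ elsewhere. The increments have a nonnegative sum, so

$$\frac\theta2|\mathcal A|\le\sum_{t\in\mathcal A}\Big(|h_t|-\frac\theta2\Big)\le\sum_t|h_t|\,\mathbf 1\{k_t>\theta/2\}.$$

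The same holds for the corresponding set $\mathcal A'$. The number of active steps is therefore at most

$$2\big(|\mathcal A|+|\mathcal A'|\big)\le\frac4\theta\sum_tk_t\,\mathbf 1\{k_t>\theta/2\}\le\frac{8\Sigma_\theta}{\theta^2}.$$

Splitting according to whether $k_t>\theta/2$, we get $\sum_{t\text{ active}}e_t^2\le3\Sigma_\theta$. Hence

$$\sum_tu_te_t\ge\frac12u_{\ell+1}^2-\frac32\Sigma_\theta.$$

Let $G=\sum_te_t$. Each thresholding moves its argument by at most $\theta$, so $|u_{\ell+1}-G|\le2\tau\theta$. Thus $u_{\ell+1}^2\ge G^2/4$ whenever $\theta\le|G|/(4\tau)$. Integrating the last display against $(q-2)(4\tau)^{q-2}\theta^{q-3}\,d\theta$ yields (8). □

In every block of Algorithm 1, we have $\nu\ge\Delta$ and $0<\gamma\le1$. We also have $\|x\|_p=\langle x,z\rangle=1$, so $Pz=0$ and $P^\top x=0$. By Hölder's inequality,

$$\|P\|_{q\to q}=\|P^\top\|_{p\to p}\le2,\qquad\|H\|_{q\to p}\le1. \tag{10}$$

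For $1<\kappa\le2$, integrating the bound $|u^{\langle\kappa-1\rangle}-v^{\langle\kappa-1\rangle}|\le2|u-v|^{\kappa-1}$ gives

$$|u+b|^\kappa\le|u|^\kappa+\kappa\,u^{\langle\kappa-1\rangle}b+2|b|^\kappa. \tag{11}$$

**Lemma 5.** *The predictions of Algorithm 1 lie in the unit ball of $\ell_p$. At each step, they are within $O_p(\tau/\Delta)$ of one another.*

*Proof.* Write $\hat x_{i,t}=cx+v$, where $c=1-\gamma+16\gamma\langle x,A_{i,t}\rangle/\nu$ and $v$ collects the terms beginning with $P^\top$. Then $\langle z,v\rangle=0$. Since $\nu\ge64\tau$, we have $|c|\le1-3\gamma/4$.

If the filter is used, then $\|h_{i,t}\|_q\le2$, and (7) gives $\|F_t(h_i)\|_p\le(8\tau)^{q-1}$. In either case, (10) implies

$$\|v\|_p\le\frac{8K\tau}\nu+16K\Big(\frac{8\tau}\nu\Big)^{q-1}\le\frac{136K\tau}\nu\le\frac\Delta{3\nu}.$$

Together with the formula for $c$, this proves the second claim. For the first, apply (11) coordinatewise with $\kappa=p$. The linear term vanishes because $x^{\langle p-1\rangle}=z$. Hence

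$$\|\hat x_{i,t}\|_p^p\le|c|^p+2\|v\|_p^p\le1-\frac{3\gamma}4+\frac{2\gamma}3\le1.$$

Deleting coordinate $0$ cannot increase the norm. □

We measure progress with the potential $\phi(\nu)=\nu+\Delta^p\nu^{1-p}/(p-1)$.

**Lemma 6.** *In every block of Algorithm 1,*

$$\phi(\|Z+A\|_q)-\phi(\nu)\le(1-\gamma)\langle x,A\rangle+\frac12\langle QA,A\rangle+K\nu^{1-q}\|PA\|_q^q.$$

*If $p=2$, the last term can be omitted.*

*Proof.* Let $\alpha=\langle x,A\rangle$, $B=PA$, $\nu_1=\nu+\alpha$, and $\nu_2=\|Z+A\|_q$. Then $Z+A=\nu_1z+B$ and $\langle x,B\rangle=0$. Pairing with $x$ and using $|\alpha|\le\tau$ gives $\nu_2\ge\nu_1\ge\nu/2$.

For $q\ge2$, Taylor's theorem gives

$$|u+b|^q\le|u|^q+q\,u^{\langle q-1\rangle}b+q(q-1)2^{q-3}\big(|u|^{q-2}b^2+|b|^q\big).$$

Apply this with $u=\nu_1z_j$ and $b=B_j$, and sum over $j$. The linear terms sum to zero. By convexity of $t\mapsto t^q$,

$$\nu_2-\nu_1\le\frac{\nu_2^q-\nu_1^q}{q\nu_1^{q-1}}\le\frac K\nu\langle HB,B\rangle+K\nu^{1-q}\|B\|_q^q.$$

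For $q=2$, we have $\nu_2^2-\nu_1^2=\langle HB,B\rangle$, so the last term is unnecessary.

Since $\phi'\le1$, we have $\phi(\nu_2)-\phi(\nu_1)\le\nu_2-\nu_1$. Moreover, $\phi'(\nu)=1-\gamma$, and $\phi''\le p2^{p+1}\gamma/\nu\le16\gamma/\nu$ on $[\nu/2,\infty)$. Therefore

$$\phi(\nu_1)-\phi(\nu)\le(1-\gamma)\alpha+\frac{8\gamma}\nu\alpha^2.$$

Adding these estimates and using the definition of $Q$ proves the lemma. □

*Proof.* (**Theorem 1, upper bound**) First consider Algorithm 1 with $p\le2$ and without the filter. By (10), $\frac12\langle Q\bar a_t,\bar a_t\rangle\le(8+4K)/\Delta\le5K/\Delta$. The potential starts at $\phi(\Delta)=q\Delta$, and its final value is at least $\|\sum_t\bar a_t\|_q$. Combining (1), (2) and Lemma 6 gives

$$R_T\le q\Delta+\frac{5KT}\Delta+\sum_{\text{blocks}}K\nu^{1-q}\|PA\|_q^q. \tag{12}$$

The last sum is at most $K2^q\Delta^{1-q}\tau^{q-1}T$. Choose $\Delta=408K(\sqrt T+\tau^{1/p}T^{1/q})$, which is admissible because $T\ge\tau$. Then $R_T=O_p(\Delta)$.

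For $p>2$, no local correction is needed. Let $\Delta=\tau^{1/p}T^{1/q}$ and $\Phi(S)=(\Delta^q+\|S\|_q^q)^{1/q}$. All clients predict $\nabla\Phi(S)\in\mathcal X$, where $S$ is the sum of $\bar a_t$ over the completed blocks. By (11) with $\kappa=q$ and concavity of $t\mapsto t^{1/q}$,

$$\Phi(S+A)\le\Phi(S)+\langle\nabla\Phi(S),A\rangle+2\Delta^{1-q}\|A\|_q^q.$$

Summing over blocks gives $R_T\le\Delta+2\Delta^{1-q}\tau^{q-1}T=3\Delta$. □

*Proof.* (**Theorem 2**) Run Algorithm 1 with $\Delta=408K(\sqrt T+\tau)$. If $p=2$, the last sum in (12) is absent, and the upper bound follows.

Now let $p<2$ and $m=2$. Over a block of length $\ell$, the filter adds the gain

$$2K\nu^{1-q}\sum_t\big\langle F_t(h_1)+F_t(h_2),\,h_{1,t}+h_{2,t}\big\rangle.$$

Apply (8) to each coordinate, using $\sum_t(h_{1,t}+h_{2,t})=2PA$ and $\|h_{i,t}\|_q\le2$. Since $\nu\ge32\tau$, this gain is at least

$$2K\nu^{1-q}\Big(\frac{2^q}8\|PA\|_q^q-\frac32(8\tau)^{q-2}4^q\ell\Big)\ge K\nu^{1-q}\|PA\|_q^q-\frac{48K\ell}\Delta.$$

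It cancels the last sum in (12), leaving $R_T\le q\Delta+53KT/\Delta=O_p(\sqrt T+\tau)$.

The $\Omega(\sqrt T)$ instance used for Theorem 1 applies to all $p$ and $m$. For the $\Omega(\tau)$ bound, draw one uniform sign $\varepsilon$, and give $\varepsilon e_1$ to $\lfloor m/2\rfloor$ clients throughout the first block. All other vectors are zero. Let $f=\lfloor m/2\rfloor/m\in[1/3,1/2]$. The comparator gains $f\tau$. In that block, the other clients' predictions are independent of $\varepsilon$, so the expected gain is at most $f^2\tau$. Hence $\mathbb E[R_T]\ge2\tau/9$. □

*Proof.* (**Corollary 1**) Linear losses belong to the class, which gives the lower bound. For the upper bound, run Algorithm 1 on $a_{i,t}=-\nabla l_{i,t}(x_{i,t})$, with $\Delta$ as in Theorem 1. Smoothness and convexity give, for all $i,j$ and $u\in\mathcal X$,

$$l_{j,t}(x_{i,t})-l_{j,t}(u)\le\langle a_{j,t},u-x_{i,t}\rangle+\frac12\|x_{i,t}-x_{j,t}\|_p^2.$$

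Average over $i,j$ and sum over $t$. The linear part is $O_p(\Delta)$, since (12) holds for every sequence. By Lemma 5, the quadratic part is $O_p(T\tau^2/\Delta^2)$. Since $q\le3$, we have $\Delta\ge\tau(T/\tau)^{1/3}$, so this part is also $O_p(\Delta)$. □

## VII. Conclusion

For linear losses on high-dimensional $\ell_p$ balls, we found the minimax collective regret for at least three clients when $1<p<\infty$, and for two clients when $1<p\le2$. In these cases, the communication gap costs only an additive $O(\tau)$ exactly when the norm is Euclidean or there are two clients. Two clients with $p>2$, and the sharp dependence on a fixed dimension, are not settled here.
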